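# Nonlinear Stability of the Straight Rolling of an Uncontrolled Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling wheel that carries a point mass sliding freely along its axle is linearly stable above a critical speed. The Lyapunov stability of this straight rolling is studied, to which the energy–momentum method does not apply. A quadratic form, the twist form, is attached to any conservative, symmetric wheel system with two distinct lateral frequencies whose ratio is not 2 or 3. Straight rolling is stable if this form is definite. If it is nondegenerate and indefinite, the frequency ratio is Diophantine, and a Kalman condition holds, then straight rolling is unstable after a generic smooth perturbation of the Lagrangian with zero Taylor series. The twist form of the unicycle is calculated for all parameters. This proves that the exact model is stable in an explicit speed interval for mass ratio 1/2, apart from one undecided resonant speed, and immediately above the critical speed for light masses. For one particular mass ratio, the exact model is shown to be unstable at a resonant supercritical speed. Almost every high speed belongs to the generically unstable case; the stability of the unperturbed model there remains open.

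## I. Introduction

Robotic unicycles benefit from the tendency of a fast wheel to stay upright. Vizi, Orosz, Takács and Stépán [1] proposed a minimal model of such a vehicle: a disc of radius $R$ and mass $m$, with a point mass $m_0$ moving along the axle. With the actuator switched off, the characteristic roots of straight rolling lie on the imaginary axis above the critical speed $\sqrt{gR/2}$. Neutral stability also appears in their later two-actuator design [2]. Imaginary roots do not decide nonlinear stability, and the conclusion of [1] leaves the analysis beyond linearization for later work.

For the bare disc, the momentum equations can be integrated with respect to the tilt angle, and the energy then provides a Lyapunov function [3]. The energy–momentum method of Zenkov, Bloch and Marsden [4] extends this argument to other systems with integrable momentum equations. They also treat nonzero roots in the open left half plane, by the Lyapunov–Malkin theorem. The unicycle belongs to neither class.

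The aim of this article is to find out when the self-stabilization of the unicycle survives the nonlinear terms. The role of the missing conserved momentum is taken by the ratio of the two lateral frequencies.

The approach rests on the KAM theory of reversible systems [5], [6]. The closest earlier work is by Matveev, who used tori with a common frequency ratio as barriers to prove Lyapunov stability [7], and who also studied reversible systems with first integrals [8]. Our sufficient condition adapts this idea to smooth systems with an additional neutral direction, and it is proved in full. The converse is in the spirit of Douady's unstable elliptic points in Hamiltonian dynamics [9]; see [10], [11] for analytic Hamiltonian results. In our setting two frequencies suffice, and instability is generic among systems with the same rolling constraints, symmetries and Taylor series.

For the parameters of [1], the critical speed is 1.21 m/s. We prove that straight rolling is Lyapunov stable between approximately 1.40 and 1.98 m/s, except possibly at a resonance near 1.90 m/s. At almost every other supercritical speed, it is unstable after a generic flat perturbation of the Lagrangian. No criterion based only on Taylor coefficients can therefore certify stability at those speeds. We also give parameters for which the exact model is linearly stable but Lyapunov unstable.

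Section II presents the model, Section III establishes the stability criterion and its converse, and Section IV applies them to the unicycle. Section V lists what remains open. Two lemmas are proved in the appendices.

## II. Dynamics of the Uncontrolled Unicycle

### A. Governing equations

We use units with $m=R=g=1$ and set
$$\mu=m_0/m,\qquad M=1+\mu,\qquad K=\tfrac32+\mu .$$
As in [1], $\psi,\vartheta,\varphi$ are the yaw, tilt and pitch angles, $r$ is the position of the point mass, $\omega_2=\dot\varphi+\dot\psi\sin\vartheta$ and $\omega_3=\dot\psi\cos\vartheta$. Let $q=(\vartheta,r)$, and let $(x,y)$ be the contact point. Rolling means that the slip velocities
$$v_\parallel=\dot x\cos\psi+\dot y\sin\psi-\dot\varphi,\qquad v_\perp=-\dot x\sin\psi+\dot y\cos\psi$$
vanish.

Consider a Lagrangian $L$ that is invariant under planar motions and shifts of $\varphi$. Denote by $\ell$ and $\Lambda$ the values of $L$ and $\partial L/\partial v_\perp$ at zero slip. Virtual displacements give $\delta v_\parallel=0$ and $\delta v_\perp=\dot\psi\,\delta\varphi-\dot\varphi\,\delta\psi$. The Lagrange–d'Alembert principle thus yields the essential dynamics
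$$\frac{d}{dt}\frac{\partial\ell}{\partial\dot q}=\frac{\partial\ell}{\partial q},\qquad \frac{d}{dt}\frac{\partial\ell}{\partial\dot\psi}=-\Lambda\dot\varphi,\qquad \frac{d}{dt}\frac{\partial\ell}{\partial\dot\varphi}=\Lambda\dot\psi \tag{1}$$
for the six states $(q,\dot q,\dot\psi,\dot\varphi)$. The energy $E$ of $\ell$ is conserved for every $\Lambda$.

For the unicycle,
$$\begin{aligned}\ell={}&\tfrac12(\tfrac54+\mu r^2)\dot\vartheta^2+\tfrac\mu2(\dot r-\dot\vartheta)^2+\tfrac34\omega_2^2+\tfrac18\omega_3^2+\tfrac\mu2(\omega_2-r\omega_3)^2\\&-M\cos\vartheta-\mu r\sin\vartheta,\\ \Lambda={}&\tfrac{d}{dt}(\mu r\cos\vartheta-M\sin\vartheta).\end{aligned}$$
With $I=\frac14K+\frac32\mu r^2$, equations (1) become
$$\begin{aligned}(\tfrac54+\mu r^2)\ddot\vartheta&=\mu r\dot\vartheta(\dot\vartheta-2\dot r)+\sin\vartheta-\mu r\cos\vartheta\\&\quad+\omega_2\omega_3(\tfrac32+\mu r\tan\vartheta)-\omega_3^2(\tfrac14+\mu r^2)\tan\vartheta,\\ \ddot r-\ddot\vartheta&=(\dot\vartheta^2+\omega_3^2)r-\omega_2\omega_3-\sin\vartheta,\\ I\dot\omega_2&=\tfrac12\mu\omega_3\dot r-\big[\tfrac12\mu r\omega_2+(\tfrac14M+\mu r^2)\omega_3\big]\dot\vartheta,\\ \tfrac{d}{dt}(I\omega_3\cos\vartheta)&=\tfrac12(\mu r\omega_3-K\omega_2)\dot\vartheta\cos\vartheta .\end{aligned}\tag{2}$$
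These are the Appell equations of [1] with zero input. (In the arXiv version of [1], the term $-20m_0Rr$ in $\dot\omega_3$ should carry the factor $\omega_1\omega_3$, as the state matrix there confirms.)

The last two equations have the form $\dot{\mathbf p}=(\mathbf A\dot\vartheta+\mathbf B\dot r)\mathbf p$ with $\mathbf p=(\omega_2,I\omega_3\cos\vartheta)$. The curvature $\partial_\vartheta\mathbf B-\partial_r\mathbf A-[\mathbf A,\mathbf B]$ has determinant $-\mu^2/(4I^2)\neq0$. Hence no nonzero expression $\mathbf c(q)\cdot\mathbf p$ is conserved, and the argument used for the bare disc fails.

### B. Straight rolling

Define the reversal and the left–right reflection by
$$\mathcal R:\dot q\mapsto-\dot q,\qquad \mathcal M:(q,\dot q,\dot\psi)\mapsto-(q,\dot q,\dot\psi),$$
and write $\xi=(q,\dot q,\dot\psi)$. We call (1) a *wheel system* if:

- $\ell$ and $\Lambda$ are $C^\infty$;
- $\ell$ is even and $\Lambda$ is odd under each of $\mathcal R$ and $\mathcal M$;
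- the velocity Hessian of $\ell$ is positive definite at $\xi=0$.

The unicycle is an example. By symmetry, every wheel system has the straight rolling equilibria $\xi=0$, $\dot\varphi=\sqrt w$. In physical units, $w=v^2/(gR)>0$, where $v$ is the speed. Stability always means Lyapunov stability with respect to all six essential states.

Since $\partial E/\partial\dot\varphi\ne0$ at straight rolling, $\xi$ is a coordinate on each nearby energy level. The vector field on such a level is odd and is reversed by $\mathcal R$. We call vector fields with these two properties *admissible*. Functions, vector fields and maps that are invariant under both $\mathcal R$ and $\mathcal M$ are called *symmetric*.

For the unicycle it is convenient to replace $\dot\psi$ by $\tau=\omega_2\omega_3$. On the energy level of straight rolling, $\omega_2^2=w-\mathcal E/K+O(|\xi|^4)$, where
$$\mathcal E=\tfrac54\dot\vartheta^2+\mu(\dot r-\dot\vartheta)^2+2\mu r(\vartheta-\tau)+\tfrac{\tau^2}{4w}-M\vartheta^2 .$$
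Up to errors of order five, (2) reduces to
$$\tfrac54\ddot\vartheta=\vartheta-\mu r+\tfrac32\tau+N_1,\qquad \ddot r-\ddot\vartheta=-\vartheta-\tau+N_2,\qquad \dot\tau=-2w\dot\vartheta+N_3, \tag{3}$$
with
$$\begin{aligned}N_1&=-\mu r^2\ddot\vartheta+\mu r\dot\vartheta(\dot\vartheta-2\dot r)-\tfrac16\vartheta^3+\tfrac12\mu\vartheta^2r+\mu\tau\vartheta r-\tfrac{\tau^2\vartheta}{4w},\\ N_2&=(\dot\vartheta^2+\tau^2/w)r+\tfrac16\vartheta^3,\\ KN_3&=\big(2\mathcal E+K\tau\vartheta+12\mu wr^2-M\tau^2/w\big)\dot\vartheta+2\mu\tau(\tau/w-6r)\dot r .\end{aligned}\tag{4}$$

The characteristic roots are $0$ and $\pm i\sqrt{\lambda_{1,2}}$, where $\lambda_{1,2}$ are the zeros of
$$D(\lambda)=\tfrac54\lambda^2-(\mu+3w-1)\lambda+\mu(2w-1).$$
Since $D(2\mu/3)=-\mu(\mu+3)/9<0$, they are real and satisfy
$$\lambda_2<2\mu/3<\lambda_1. \tag{5}$$
For $w<1/2$ we have $\lambda_2<0$, so straight rolling is unstable. For $w>1/2$ both zeros are positive, as found in [1].

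With $\lambda_0=0$, the three mode shapes $(\vartheta,r,\tau)=(1,r_k,\tau_k)$ are
$$r_0=-\frac1{2\mu},\quad\tau_0=-1;\qquad r_j=1-\frac{2w-1}{\lambda_j},\quad \tau_j=-2w\quad(j=1,2). \tag{6}$$

## III. Stability Criterion for Wheel Systems

### A. The twist form

Let $X$ be the vector field of a wheel system on the energy level of straight rolling. Assume that its characteristic roots are $0,\pm i\nu_1,\pm i\nu_2$, with
$$\nu_1>\nu_2>0,\qquad \rho:=\nu_1/\nu_2\notin\{2,3\}. \tag{7}$$
Choose modal coordinates $z=(z_1,z_2,z_0)\in\mathbb C^2\times\mathbb R$ in which $\mathcal R$ is complex conjugation. Let $J_j$ be the rotation field $\dot z_j=iz_j$. A symmetric function that is invariant under both rotations is called *radial*.

There are no quadratic terms, because $X$ is odd. By (7), a symmetric cubic change of coordinates removes all cubic terms that are not invariant under both rotations. Reversibility forces the remaining terms to be multiples of $J_1$ and $J_2$, with radial coefficients. Dividing by the full coefficient of $J_2$, which only changes time, gives
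$$X=(\rho+Q)J_1+J_2+O(|z|^5),\qquad Q=Q_0z_0^2+Q_1|z_1|^2+Q_2|z_2|^2. \tag{8}$$
We call $Q$ the *twist form*. It measures how the frequency ratio varies on the energy level.

Three more notions are needed.

- The ratio $\rho$ is *Diophantine* if $|k_1\rho+k_2|\ge\gamma|k|^{-2}$ for some $\gamma>0$ and all $k\in\mathbb Z^2\setminus\{0\}$.
- Adding a function $u$ to $\Lambda$ adds a field $uG$ to (1). This is a workless combination of yaw and pitch torques. Straight rolling is *yaw controllable* if the pair $(DX(0),G(0))$ is controllable on the five dimensional energy level.
- $\mathcal P$ is the space of smooth pairs $(\delta\ell,\delta\Lambda)$ that have the parities of $(\ell,\Lambda)$ and vanish to infinite order at $\xi=0$. With $C^\infty$ convergence on compact sets, it is a separable Fréchet space.

Perturbations in $\mathcal P$ do not change $\rho$, $Q$ or yaw controllability.

**Theorem 1.** *Consider a wheel system, and speeds at which (7) holds.*

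*(a) Let $\eta>0$ and let $\delta>0$ be small enough. Every motion that starts sufficiently close to straight rolling satisfies $|Q(z)|<\eta\delta^2$ for as long as it remains in $|z|\le\delta$. In particular, straight rolling is stable if $Q$ is definite.*

*(b) There is a residual subset of $\mathcal P$ with the following property. For each perturbation in it, straight rolling is unstable at every speed where it is yaw controllable, $\rho$ is Diophantine, and $Q$ is nondegenerate and indefinite.*

### B. Invariant hypersurfaces

The following lemma is a version of Moser's method of modifying terms [5]. It is stated in Cartesian coordinates, so it also covers the places where $z_1$ or $z_2$ vanishes. We work on the sphere $\mathbb R^5\cup\{\infty\}$, to which the rotations, $\mathcal R$ and $\mathcal M$ extend smoothly. The $C^s$ norm is denoted by $\|\cdot\|_s$.

**Lemma 1.** *There is an integer $s_0$ such that, for all $A,\gamma,\eta'>0$, some $\varepsilon>0$ has the following property. Let $Z=\Omega(\alpha J_1+J_2)$, where $\Omega\ge1$, $|\alpha|\le A$ and*
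$$\Omega|k_1\alpha+k_2|\ge\gamma|k|^{-2}\qquad(k\in\mathbb Z^2\setminus\{0\}). \tag{9}$$
*Let $X=Z+fJ_1+P$, where $f$ is smooth and radial, $P$ is smooth and admissible, $\|f\|_{s_0}\le A$ and $\|P\|_{s_0}<\varepsilon$. Then there are a symmetric diffeomorphism $\Phi$, a symmetric function $\kappa>0$ and a radial function $h$, all smooth, such that*
$$\Phi^*X+h\,\Phi^*J_1=\kappa Z,\qquad \operatorname{dist}_{C^0}(\Phi,\mathrm{id})+\|h+f\|_2<\eta'. \tag{10}$$

The proof is in Appendix A. On the set $\{h=0\}$ we have $\Phi^*X=\kappa Z$, and the flow of $Z$ preserves $h$. Hence $\Phi(\{h=0\})$ is invariant, and **the sign of $h\circ\Phi^{-1}$ is conserved along every motion**.

*Proof of Theorem 1(a).* We may assume $\eta,\delta\le1$. Apply the changes of coordinates and time leading to (8) on all energy levels near the energy $E_*$ of straight rolling. Then replace $z$ by $\delta z$ and divide the field by $\delta^2$. On $|z|\le2$ this gives
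$$X=\delta^{-2}(\rho J_1+J_2)+QJ_1+P,\qquad \|P\|_{s_0}=O\big(\delta^2+\delta^{-2}|E-E_*|\big). \tag{11}$$
Restrict to $|E-E_*|\le\delta^4$. Multiply $Q$ and $P$ by a radial cutoff $\chi$ that equals 1 on $|z|\le1$ and is supported in $|z|<2$. For any $|c|\le1$, the field now has the form required in Lemma 1, with
$$\Omega=\delta^{-2},\qquad\alpha=\rho+\delta^2c,\qquad f=\chi Q-c .$$

Let $c$ range over an interval of length at most 1, and let $\gamma\le1/2$. Condition (9) always holds for $k_1=0$. For each $k_1\ge1$, it excludes at most $k_1+2$ intervals of length at most $2\gamma k_1^{-3}$. The total excluded length is less than $9\gamma$. With $\gamma=\eta/36$, we can therefore choose $c\in[\eta/4,\eta/2]$ satisfying (9), for every $\delta$.

For small $\delta$, Lemma 1 gives
$$|h\circ\Phi^{-1}-(c-Q)|<\eta/8\qquad\text{on }|z|\le1 .$$
A motion starting where $|Q|<\eta/8$ has $h\circ\Phi^{-1}>0$. It keeps this sign, so $Q<\eta$ while it remains in the unit ball. Choosing $c\in[-\eta/2,-\eta/4]$ gives $Q>-\eta$ in the same way. Undoing the scaling proves the estimate.

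If $Q$ is definite, take $\eta<\min_k|Q_k|$. The motion then never reaches $|z|=\delta$, and conservation of energy controls the remaining state $\dot\varphi$. ∎

### C. Indefinite twist

For indefinite $Q$, part (a) leaves room for escape along the cone $Q=0$. We first produce such an escape by perturbing the vector field. The next lemma, proved in Appendix B, turns this into a perturbation of the Lagrangian.

**Lemma 2.** *Let $X$ be the field of a wheel system on an energy level, in the original time. Suppose that $\operatorname{ad}_X^jG$, $0\le j\le4$, are independent at every point of a shell $\mathcal A=\{a_1\le|z|\le a_2\}$, $0<a_1<a_2$. Let $\Delta$ be admissible, supported in $\mathcal A$, and sufficiently small in $C^\infty$. Then*
$$\Psi^*(X+uG)=X+\Delta$$
*for a symmetric diffeomorphism $\Psi$ and a smooth function $u$ that is odd under $\mathcal R$ and $\mathcal M$. Both $\Psi-\mathrm{id}$ and $u$ are supported in $\mathcal A$ and tend to zero in $C^\infty$ with $\Delta$.*

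*Proof of Theorem 1(b).* Let $\mathcal W_\gamma$ be the set of $w$ satisfying the hypotheses with Diophantine constant $\gamma$. Fix a perturbation $\pi_0\in\mathcal P$ and $w_0\in\mathcal W_\gamma$.

**Step 1: an invariant cone.** Use (11) with $E=E_*$ and $c=0$. Take $\eta'$ small compared with $1$, $\rho-1$ and $\min|Q_k|$. Choose $\delta$ so small that Lemma 1 applies and that the independence condition of Lemma 2 holds on the rescaled unit ball. The latter is possible by yaw controllability.

The same $\delta$ works for all $(\pi,w)$ in a product neighborhood $\mathcal U\times\mathcal V$ of $(\pi_0,w_0)$ in $\mathcal P\times\mathcal W_\gamma$. Fix such a pair.

Symmetry gives $\Phi(0)=0$ and $\nabla h(0)=0$. Linearizing (10) at the origin and comparing the ordered frequencies gives
$$(\Omega\rho+h(0),\,\Omega)=\kappa(0)(\Omega\rho,\,\Omega),$$
so $h(0)=0$. Consequently, on the unit ball,
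$$h=-Q+O(\eta'|z|^2),\qquad \nabla h=-\nabla Q+O(\eta'|z|). \tag{12}$$
For every small $a>0$, the function $h$ takes both signs on the connected set $\{|z|=a,\ z_1z_2\ne0\}$. It therefore has a zero there.

**Step 2: drift along the cone.** On $0<|z|\le1$ define
$$V=z-\frac{z\cdot\nabla h}{|\nabla h|^2}\nabla h .$$
This field is symmetric, commutes with the rotations, and preserves $h$. For $j=1,2$, its $z_j$ component is a smooth real multiple of $z_j$. It thus preserves $\arg z_j$ and the condition $z_j\neq0$. On $\{h=0\}$, (12) gives $z\cdot\nabla h=O(\eta'|z|^2)$, and hence $z\cdot V\ge|z|^2/2$.

Let $\chi_a$ be a radial cutoff that equals 1 on $a\le|z|\le1/2$ and is supported in $a/2\le|z|\le3/4$. For positive integers $k_1,k_2$ and $\epsilon>0$, put $\zeta=z_1^{2k_1}\bar z_2^{2k_2}$ and
$$\Delta=\Phi_*\Big[\chi_a\big(\kappa\Omega(k_2/k_1-\rho)J_1+\epsilon\,(\operatorname{Im}\zeta)\,V\big)\Big].$$
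This field is admissible. It becomes arbitrarily small in $C^\infty$ if we first take $k_2/k_1$ close to $\rho$ and then take $\epsilon$ small. On $\{h=0,\ a\le|z|\le1/2\}$,
$$\Phi^*(X+\Delta)=\kappa\Omega\Big(\frac{k_2}{k_1}J_1+J_2\Big)+\epsilon\,(\operatorname{Im}\zeta)\,V .$$

Both $h$ and $\arg\zeta$ are constant along this flow. Start at the zero of $h$ found in Step 1, rotated so that $\zeta/i>0$. Modulo rotations, the motion follows an orbit of $V$, with the positive time factor $\epsilon|\zeta|$. This factor is bounded below on the compact piece of that orbit from $|z|=a$ to $|z|=1/2$. The motion therefore reaches $|z|=1/2$ in finite time.

Return to the original time and apply Lemma 2. The function $u(\xi)$ vanishes near $\xi=0$, so $(0,u)\in\mathcal P$. Thus an arbitrarily small change of $\pi$ produces a motion that starts as close to straight rolling as we prescribe and reaches $|\xi|>\delta'$. Here $\delta'>0$ is fixed on $\mathcal U\times\mathcal V$.

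**Step 3: genericity.** For $w\in\mathcal V$ and $n\ge1$, consider the perturbations in $\mathcal U$ that admit a motion from distance less than $1/n$ of straight rolling to $|\xi|>\delta'$, with nonsingular velocity Hessian along it. They form an open set by continuous dependence, and a dense set by Step 2.

Intersect these sets over all $n$ and over a countable dense set of $w\in\mathcal V$. The intersection is residual in $\mathcal U$. For its members, every $w\in\mathcal V$ is unstable, since $\delta'$ does not depend on $w$.

Countably many neighborhoods $\mathcal U\times\mathcal V$ cover $\mathcal P\times\mathcal W_\gamma$. Removing their exceptional meager sets, for $\gamma=1,\frac12,\frac13,\dots$, leaves the required residual set. ∎

## IV. Stability of the Unicycle

**Theorem 2.** *The uncontrolled unicycle (2) has the following properties.*

*(i) Let $\mu=1/2$, as in [1]. There are algebraic numbers $w_-\approx0.667$ and $w_+\approx1.334$ such that straight rolling is stable for $w_-<w<w_+$, except possibly at the value $w\approx1.223$ where $\rho=3$. Almost every $w>1/2$ outside this interval satisfies the hypotheses of Theorem 1(b).*

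*(ii) For every sufficiently small $\mu>0$, straight rolling is stable for all $1/2<w\le0.94$. For light masses, the linear critical speed is thus the true onset of stability.*

*(iii) For every $\mu>0$, almost every sufficiently large $w$ satisfies the hypotheses of Theorem 1(b).*

*(iv) For the parameters in (17), approximately $\mu=0.5639$ and $w=0.6413$, straight rolling is linearly stable but Lyapunov unstable.*

### A. Twist coefficients

Normalize the modes by $\vartheta=z_0+z_1+\bar z_1+z_2+\bar z_2$ at the linear level. Let
$$\Gamma=\tfrac54(\lambda_1-\lambda_2)=D'(\lambda_1)=-D'(\lambda_2).$$
Consider a forcing $(N_1,N_2,N_3)=(n_1,n_2,i\nu_jn_3)e^{i\nu_jt}$ in (3). Eliminating $r$ and $\tau$ gives, apart from a constant due to the zero mode,
$$D(-\partial_t^2)\vartheta=-\lambda_jF e^{i\nu_jt},\qquad F=n_1+\frac\mu{\lambda_j}n_2+\Big(\frac32-\frac\mu{\lambda_j}\Big)n_3 . \tag{13}$$
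The secular part of the response shows that this forcing contributes $-i\nu_jFe^{i\nu_jt}/(2D'(\lambda_j))$ to $\dot z_j$.

Substituting the linear modes into (4) and using (13) gives the cubic normal form
$$\begin{aligned}\dot z_1&=i\nu_1z_1-\frac{i\nu_1}{2\Gamma}\big(T_{10}z_0^2+T_{11}|z_1|^2+2T_{12}|z_2|^2\big)z_1,\\ \dot z_2&=i\nu_2z_2+\frac{i\nu_2}{2\Gamma}\big(T_{20}z_0^2+2T_{21}|z_1|^2+T_{22}|z_2|^2\big)z_2,\qquad \dot z_0=0.\end{aligned}\tag{14}$$
Here $T_{jk}$ is the value of $F$ for
$$\begin{aligned}n_1={}&\mu r_k^2\lambda_j+\mu r_j(\lambda_k+\tfrac12+\tau_k)+\mu r_k(1-2w+\tau_k)+\tau_k-\tfrac12-\tfrac{\tau_k^2}{4w},\\ n_2={}&r_j(\lambda_k+\tau_k^2/w)-4\tau_kr_k+\tfrac12,\\ Kn_3={}&\lambda_k\big[\tfrac{15}2+2\mu(r_k-1)(r_k+2r_j-3)\big]-2M+4\mu r_k(1-\tau_k)+K\tau_k\\&+12\mu wr_k^2-(\mu+\tfrac12)\tau_k^2/w+2\mu r_j\tau_k(\tau_k/w-6r_k).\end{aligned}\tag{15}$$
The twist form is therefore
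$$Q=-\frac{\rho}{2\Gamma}\big(S_0z_0^2+2S_1|z_1|^2+2S_2|z_2|^2\big), \tag{16}$$
where
$$S_0=T_{10}+T_{20},\qquad S_1=\tfrac12T_{11}+T_{21},\qquad S_2=T_{12}+\tfrac12T_{22}.$$

Straight rolling is yaw controllable for every $w>1/2$. Indeed, $G(0)$ points along the $\tau$ axis. Its $z_1$ and $z_2$ components are nonzero by (5) and (13). Its $z_0$ component is nonzero because $\tau+2w\vartheta=(2w-1)z_0$. Since the five characteristic roots are distinct, the Hautus test applies.

Moreover, $\rho$ is analytic in $w$ and tends to infinity as $w\downarrow1/2$. It is therefore Diophantine for almost every $w>1/2$. To prove (i)–(iii), it remains to find the signs of $S_0,S_1,S_2$ and to locate the resonances.

### B. Stable and generically unstable speeds

*1) Mass ratio 1/2.* Parametrize the supercritical speeds by $a=r_1\in(1/6,1)$:
$$w=\frac12+\frac{1-a^2}{6a-1},\quad\lambda_1=\frac{2(1+a)}{6a-1},\quad\lambda_2=\frac{2(1-a)}5,\quad r_2=\frac{a-6}{6a-1}.$$
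The speed decreases as $a$ increases. Substitution into (15) yields
$$S_0=\frac{p_0(w)}{20w(2w-1)},\quad S_1=\frac{p_1(a)}{80(6a-1)^2(1-a^2)},\quad S_2=\frac{p_2(a)}{80(6a-1)^3(1-a^2)},$$
with
$$\begin{aligned}p_0={}&368w^3-1482w^2+669w-45,\\ p_1={}&2736a^7+1812a^6-60638a^5+53872a^4+55897a^3\\&-33794a^2-3250a-3135,\\ p_2={}&28224a^7-90636a^6+71986a^5+424460a^4-321815a^3\\&-236764a^2+70076a+10719 .\end{aligned}$$

The signs of $p_0$ at $w=0,\frac14,\frac12,3$ are $-,+,-,-$. Hence $p_0$ is negative on $[\frac12,3]$ and has a single zero beyond this interval.

The Taylor coefficients of $p_1/(1-a)$ change sign once, and so do those of $p_2/(1-a)^2$. By Descartes' rule for power series, each polynomial has at most one zero in $(0,1)$. Evaluation gives
$$p_1(0.689)<0<p_1(0.690),\qquad p_2(0.342)>0>p_2(0.343).$$
The zeros $a\approx0.6894$ and $a\approx0.3430$ define $w_-$ and $w_+$, respectively. All three $S_k$ are negative for $w_-<w<w_+$. Outside the closed interval, $S_1S_2<0$.

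Finally, $\rho=2$ would require $24a^2-23a+9=0$, which has no real solution. The resonance $\rho=3$ occurs at $a=(29\pm\sqrt{85})/54$. Only the smaller value, which gives $w\approx1.223$, lies in the definite interval. This proves (i).

*2) Light masses.* Use $\lambda_2=4\mu(2w-1)/(5\lambda_1)$ and $\mu r_2=\mu-\frac54\lambda_1$ in (15). The functions $\mu(2w-1)S_k$ then extend continuously to $\mu=0$ and to $w=1/2$. At $\mu=0$ they equal, for $k=0,1,2$,
$$\frac{36w^3-130w^2+51w-5}{5w},\quad-\tfrac45(3w-1)^2(8w-1),\quad\tfrac45(3w-1)^2(36w^2-35w+1).$$
All three are negative on $[0.5,0.94]$, and they remain so for small $\mu$ by compactness. Also, $\rho\to\infty$ uniformly in this range as $\mu\to0$. Theorem 1(a) gives (ii).

*3) High speeds.* For fixed $\mu$ and $w\to\infty$, we have $\lambda_1\sim\frac{12}5w$, $\lambda_2=\frac23\mu+O(1/w)$, $r_1\to\frac16$ and $r_2\sim-3w/\mu$. Formula (15) gives
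$$S_0\sim\Big(\frac72+\frac3{5\mu}+\frac9{2K\mu}\Big)w,\quad S_1\sim-\Big(\frac65+\frac{144}{5\mu}\Big)w^2,\quad S_2\sim\frac9\mu\Big(\frac{12}5+\frac{18}K\Big)w^3 .$$
The twist form is nondegenerate and indefinite, which proves (iii). In mechanical terms, each oscillation lowers the frequency of the other, so both can grow while their frequency ratio stays fixed.

### C. Resonant instability of the exact model

Take
$$b=0.26385,\qquad\mu=\frac5{100b-108b^2-10},\qquad w=\frac12+\frac{18}5\mu b^2 . \tag{17}$$
Then $\lambda_2=\frac45\mu b$, $\lambda_1=9\lambda_2$, $r_1=1-b$ and $r_2=1-9b$. Straight rolling is linearly stable, with $\rho=3$.

The first two equations of (14) acquire the resonant terms
$$-\frac{i\nu_1}{2\Gamma}F_1z_2^3\qquad\text{and}\qquad\frac{i\nu_2}{2\Gamma}F_2z_1\bar z_2^2 .$$
Formula (15) and Appendix C give rational values, which round to
$$F_1=-0.78369,\quad F_2=-0.32574,\quad S_1=5.4558,\quad S_2=-39.5016 .$$
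Put $\varrho=\sqrt{3F_1/F_2}$. There is an angle $\phi\in(0,\pi)$ with
$$\cos\phi=-\frac{\varrho(S_1\varrho^2+S_2)}{2F_1}\approx-0.21 .$$

Let $J=3J_1+J_2$. The full system reads $\dot z=\nu_2Jz+C(z)+O(|z|^5)$, where the cubic field $C$ commutes with $J$. At $z^*=(\varrho e^{i\phi},1,0)$, the choices of $\varrho$ and $\phi$ give
$$C(z^*)=(c+c'J)z^*,\qquad c=-\frac{\nu_2F_2\varrho\sin\phi}{2\Gamma}>0,$$
for some real $c'$.

For $t<0$, substitute
$$z=(-2ct)^{-1/2}e^{\theta(t)J}(z^*+y),\qquad\dot\theta=\nu_2-\frac{c'}{2ct},\qquad s=\log(-t).$$
The full system becomes
$$\frac{dy}{ds}=\frac{(c+c'J)(z^*+y)-C(z^*+y)}{2c}+O(e^{-s})=\mathbf Hy+O(|y|^2)+O(e^{-s}).$$
Here $\mathbf H$ is a constant matrix, and the $y$-derivative of the last term is also $O(e^{-s})$.

Choose $\beta\in(0,1)$ such that $-\beta$ is not the real part of an eigenvalue of $\mathbf H$. Then $d/ds-\mathbf H$ has a right inverse that is bounded in the norm $\sup_{s\ge s_1}e^{\beta s}|y(s)|$, uniformly in $s_1$. For large $s_1$, the contraction principle gives a solution with $y\to0$. The unicycle thus has a nonconstant motion that tends to straight rolling as $t\to-\infty$. This proves (iv) and completes the proof of Theorem 2. ∎

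## V. Conclusion

The self-stabilization of the unicycle was analyzed at the nonlinear level. Away from the resonances $\rho=2,3$, invariant hypersurfaces confine the ratio of the lateral frequencies. They give Lyapunov stability when three explicit coefficients share a sign, although the momentum equations are not integrable.

The linear critical speed is the true onset of stability for light masses. In general, however, exceeding it does not guarantee stability, as the resonant example shows. For the design of [1], the speeds at which stability survives all flat perturbations of the Lagrangian form a bounded interval, up to a set of measure zero.

Theorem 1(b) concerns generic smooth Lagrangians, which need not be quadratic in the velocities. It does not decide the stability of the exact model at nonresonant speeds with indefinite twist. There, Theorem 1(a) only shows that any escape must follow the cone $Q=0$. The endpoints $w_\pm$ and the resonant speed between them are also left open.

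## Appendix A. Proof of Lemma 1

We use a Nash–Moser iteration whose constants do not depend on $\Omega$.

**Preliminaries.** Let $\mathcal L$ be the Lie derivative along $Z$, let $\bar Z=Z/\Omega$, and let $\langle\cdot\rangle$ be the average over the two rotations. Fourier expansion with respect to the rotations and (9) give
$$\|\mathcal L^{-1}B\|_s\le C_s\|B\|_{s+5}$$
for functions or vector fields $B$ with zero average. The operator $\mathcal L$ reverses parity under $\mathcal R$ and preserves it under $\mathcal M$. Functions that are odd under $\mathcal R$ have zero average.

For an admissible field $B$, we have $\langle B\rangle=b_1J_1+b_2J_2$ with radial $b_j$. These coefficients are smooth and satisfy $\|b_j\|_s\le C_s\|B\|_{s+1}$. Indeed, if $B_1=ib_1z_1$ is the $z_1$ component of $\langle B\rangle$, then
$$ib_1(z)=\int_0^12t\,(\partial_{z_1}B_1)(tz_1,z_2,z_0)\,dt .$$
The same formula applies to $b_2$, and in the chart $z/|z|^2$ at infinity. We write $\langle B\rangle=\mathsf a(B)J_1+\mathsf b(B)\bar Z$. Both $\mathsf a$ and $\mathsf b$ are linear over radial functions.

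At each stage of the iteration we have
$$\Phi^*X+h\Phi^*J_1=\kappa(Z+P),\qquad W:=\Phi^*J_1/\kappa,$$
with $P,W$ admissible and $h$ radial. Initially $\Phi=\mathrm{id}$, $\kappa=1$, $h=-f$ and $W=J_1$.

**The linearized equation.** We seek a symmetric field $Y$ and radial functions $\hat h,\sigma$ such that
$$\mathcal LY=P+nW-\sigma\bar Z,\qquad n=\hat h-Y(h). \tag{18}$$
The functions $W(h)$ and $P(h)$ are odd under $\mathcal R$. We may therefore define
$$g=\mathcal L^{-1}(W(h)),\qquad n'=-e^{-g}\mathcal L^{-1}\big(e^gP(h)\big),$$
$$n=n'-e^{-g}\,\frac{\mathsf a(P+n'W)}{\mathsf a(e^{-g}W)},\qquad\sigma=\mathsf b(P+nW).$$
The denominator equals 1 when $W=J_1$. With these choices, the right side of the first equation in (18) has zero average, which defines $Y$. Moreover,
$$\mathcal Ln=-nW(h)-P(h)=-\mathcal L(Y(h)).$$
Hence $\hat h:=n+Y(h)$ is annihilated by $\mathcal L$, and it is radial by (9). This solves (18).

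Put $U=(Y,\mathcal LY,\hat h,\sigma)$ and $\mathcal N_s=1+\|P\|_s+\|W\|_s+\|h\|_s$. The construction is linear in $P$ and loses a fixed number of derivatives. By the product and composition inequalities, there is an absolute integer $d\ge2$ such that
$$\|U\|_1\le C\|P\|_d,\qquad\|U\|_{s-d}\le C_s\mathcal N_s\quad(s\ge d), \tag{19}$$
provided that $\|P\|_d\le1$, $\|h\|_d\le A+1$, and $\|W-J_1\|_d$ is sufficiently small.

**One step.** Take standard smoothing operators $S_\Theta$, satisfying
$$\|S_\Theta U\|_{s+j}\le C_{s,j}\Theta^j\|U\|_s,\qquad\|U-S_\Theta U\|_s\le C_{s,j}\Theta^{-j}\|U\|_{s+j}.$$
Average them over the compact group generated by the rotations, $\mathcal R$ and $\mathcal M$. They then preserve all symmetries and commute with $\mathcal L$.

Write $S_\Theta U=(\tilde Y,\mathcal L\tilde Y,\tilde h,\tilde\sigma)$. Let $\phi^t$ be the flow of $\tilde Y$, let $\phi=\phi^1$, and set
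$$\Phi_+=\Phi\circ\phi,\qquad h_+=h+\tilde h,\qquad\kappa_+=(\kappa\circ\phi)(1+\tilde\sigma/\Omega).$$
Then $(1+\tilde\sigma/\Omega)W_+=\phi^*W$ and
$$(1+\tilde\sigma/\Omega)P_+=\phi^*P+(h_+-h\circ\phi)\phi^*W-\tilde\sigma\bar Z-\int_0^1(\phi^t)^*\mathcal L\tilde Y\,dt .$$
The large field $Z$ enters only through $\mathcal L\tilde Y$, which is controlled by (19).

By (18), the first order part of the right side is linear in $S_\Theta U-U$. The remainder is bounded in $C^0$ by $C(\|S_\Theta U\|_1+\|P\|_1)^2$. Together with the composition inequalities, this gives, for $s>d$ and small $\|P\|_d$,
$$\|P_+\|_0\le C\|P\|_d^2+C_s\Theta^{d+1-s}\mathcal N_s,\qquad\mathcal N_s^+\le C_s\Theta^{d+1}\mathcal N_s. \tag{20}$$

**Convergence.** Let $l=2d+4$, $s_0=(2l+6)d$ and $\Theta_{j+1}=\Theta_j^{3/2}$. For large $\Theta_0$ and $\varepsilon=\Theta_0^{-6}$, we claim that at stage $j$
$$\|P\|_0\le\Theta_j^{-6},\qquad\mathcal N_{s_0}\le\Theta_j^{\,l}.$$
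This holds initially. If it holds at stage $j$, interpolation gives $\|P\|_d\le C\Theta_j^{-5}$. Then (20) gives
$$\|P_+\|_0\le C\Theta_j^{-10}\le\Theta_{j+1}^{-6},\qquad\mathcal N_{s_0}^+\le C\Theta_j^{l+d+1}\le\Theta_{j+1}^{\,l}.$$

The increments of $W$ and $h$ are $O(\Theta_j^{-5})$ in $C^0$ and $O(\Theta_j^{3l/2})$ in $C^{s_0}$. They are therefore $O(\Theta_j^{-4})$ in $C^d$. For large $\Theta_0$, the conditions following (19) persist, which proves the claim.

For every fixed $s$, the second inequality in (20) also implies $\mathcal N_s=O(\Theta_j^{\,l})$. By (19) and interpolation, the corrections $S_{\Theta_j}U$ are $O(\Theta_j^{-4})$ in every $C^s$ norm. Thus $\Phi,h,\kappa$ converge in $C^\infty$, while $P\to0$. If $\Theta_0$ is large enough, the limit $\Phi$ is a diffeomorphism, $\kappa$ is positive, and (10) holds. ∎

## Appendix B. Proof of Lemma 2

We use the following form of the Nash–Moser theorem [12, Theorem III.1.1.3]. A smooth tame map between tame Fréchet spaces has a smooth tame local right inverse if its derivative has a smooth tame family of right inverses on an open set. Solving the linearized equation by differentiation alone follows Gromov's method for underdetermined systems [13].

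Smooth functions and vector fields supported in $\mathcal A$ form tame spaces [12, Section II.1.3]. So do their subspaces of prescribed parity, which are direct summands. On these spaces, the map
$$(\Psi-\mathrm{id},u)\mapsto\Psi^*(X+uG)-X$$
is smooth and tame near zero.

Put $X'=\Psi^*(X+uG)$ and $G_j=\operatorname{ad}_{X'}^j(\Psi^*G)$. In the variables $Y=(D\Psi)^{-1}\delta\Psi$ and $\hat u=\delta u\circ\Psi$, the derivative is
$$(Y,\hat u)\mapsto[Y,X']+\hat uG_0 .$$
Near $(\mathrm{id},0)$, the fields $G_0,\dots,G_4$ still form a frame on $\mathcal A$. Expand the prescribed right side in this frame, and apply
$$aG_j=[-aG_{j-1},X']-X'(a)G_{j-1}$$
successively for $j=4,3,2,1$. This expresses a solution $(Y,\hat u)$ through a linear differential operator, whose coefficients depend smoothly on finitely many derivatives of $X'$ and $\Psi^*G$.

The resulting family of right inverses is smooth and tame, and it preserves supports. It also respects the required parities, since each $G_j$ has a definite parity. The cited theorem completes the proof. ∎

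## Appendix C. Resonant Coefficients

Let $\rho=3$ and $c_0=-2M-(5+6\mu)w$.

Collecting the coefficient of $z_2^3$ in (4) shows that $F_1$ is given by (13) with $j=1$ and
$$\begin{aligned}n_1&=\mu\lambda_2r_2(3r_2-1)+\mu(\tfrac12-2w)r_2-w-\tfrac16,\\ n_2&=(4w-\lambda_2)r_2+\tfrac16,\\ 3Kn_3&=c_0+4\mu(1+4w)r_2+36\mu wr_2^2-\lambda_2\big[\tfrac52+2\mu(r_2-1)^2\big].\end{aligned}$$

Collecting the coefficient of $z_1\bar z_2^2$ shows that $F_2$ is given by (13) with $j=2$ and
$$\begin{aligned}n_1&=\mu\lambda_2(3r_2^2-2r_1r_2+6r_2-r_1)+\mu(\tfrac12-2w)(r_1+2r_2)-3w-\tfrac12,\\ n_2&=\lambda_2(6r_2-r_1)+4w(r_1+2r_2)+\tfrac12,\\ Kn_3&=c_0+4\mu(2r_2-r_1)+16\mu wr_1+12\mu wr_2(r_2+2r_1)\\&\quad-6\lambda_2\big[\tfrac{15}4+\mu(r_2-1)(r_2+2r_1-3)\big].\end{aligned}$$
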